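\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{The Facility Advantage on a Line Is $2\ell-1$:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Facility Advantage on a Line Is $2\ell-1$}
\institute{}

\maketitle

\begin{abstract}
Two players compete for a multiset of $n$ voters on a line. First $\PP$ opens
$k$ facilities, then $\QQ$ opens $\ell$, and $\QQ$ gets the voters that are
strictly closer to its facilities. The \emph{facility advantage} $k^\ast(\ell)$
is the smallest $k$ with which $\PP$ can keep at least half of the voters on
every instance. Maharaj proved $k^\ast(\ell)\le2\ell-1$, showed by computer
enumeration that $k^\ast(\ell)\ge\ell+1$ for $2\le\ell\le6$, and conjectured
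that $k^\ast(\ell)=\ell+1$ for all $\ell\ge2$.

We replace the enumeration, and the structure theory behind it, by a pigeonhole
argument on the voters $2,4,\dots,2^n$. The proof works directly from the rules
of the game and gives $k^\ast(\ell)=2\ell-1$ for every $\ell\ge1$. The
conjecture is therefore false for every $\ell\ge3$.

We also evaluate Maharaj's lower-bound instances by hand for all $\ell\ge2$,
and shorten the proof of Maharaj's theorem that for $\ell=1$ the game with
positive real weights can be solved in $O(n\log n)$ time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Voronoi game two competitors open facilities and every client goes to the
nearest one. Ahn et al.~\cite{ahn} studied such a game for clients spread
continuously over a segment or a circle, and Cheong et al.~\cite{cheong}
considered the \emph{one-round} rule, under which each player moves only once.

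We consider the \emph{discrete} one-round game on a line. An instance is a
multiset $V\subset\mathbb{R}$ of $n$ \emph{voters}. Player $\PP$ chooses a set
$P$ of $k\ge1$ points, and $\QQ$ replies with a set $Q$ of $\ell\ge1$ points. A
point $q$ \emph{takes} the voter $v$ if
\[
  |v-q|\;<\;\dist(v,P):=\min_{p\in P}|v-p| ,
\]
and $\PP$ keeps the voters that no point of $Q$ takes. The value
$\Gamma_{k,\ell}(V)$ is the largest number of voters that $\PP$ can be sure to
keep, and $\PP$ \emph{wins} if $\Gamma_{k,\ell}(V)\ge n/2$. Banik, Bhattacharya
and Das~\cite{bbd} gave an algorithm for the case $k=\ell$, and de Berg,
Kisfaludi-Bak and Mehr~\cite{bkm} compute the value in $O(kn^4)$ time in
general. For worst-case guarantees in higher dimensions see Banik et
al.~\cite{bcms} and de Berg and van Wordragen~\cite{bw}.

\paragraph{Competitive location and the facility advantage.}
Location theorists know the game as Hakimi's absolute $(\ell|k)$-centroid
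problem~\cite{hakimi} on a path. Spoerhase and Wirth~\cite{sw} described the
best reply of $\QQ$ and proved a half-integer discretisation for the strategies
of $\PP$. Lazar and Tamir~\cite{lt} solved the weighted case $\ell=1$ in
$O(kn\log^2n)$ time.

The closest work is that of Maharaj~\cite{maharaj}, who lowered this running
time to $O(n\log n)$ and studied the \emph{facility advantage}
\[
  k^\ast(\ell):=\min\bigl\{k\ge1:\ \Gamma_{k,\ell}(V)\ge|V|/2
      \text{ for all finite multisets }V\subset\mathbb{R}\bigr\}.
\]
Theorems~3 and~4 of~\cite{maharaj} give $k^\ast(\ell)\le2\ell-1$ for all $\ell$
and $k^\ast(\ell)\ge\ell+1$ for $2\le\ell\le6$. The lower bound has three
ingredients: the formula for the best reply, the discretisation, and a computer
enumeration of the remaining strategies on an instance $F(\ell)$. We know of no
other proof. Conjecture~1 of~\cite{maharaj} states that $k^\ast(\ell)=\ell+1$
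for all $\ell\ge2$.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{The facility advantage (Section~\ref{sec:advantage}).}
  Our main result is that $k^\ast(\ell)=2\ell-1$ for every $\ell\ge1$
  (Theorem~\ref{thm:main}). This contains both bounds of~\cite{maharaj}, and
  the proof needs none of the three ingredients. The upper bound is the known
  quantile placement. The new step is that on the voters $2,4,\dots,2^n$,
  after at most $k$ voters are set aside, one facility of $\QQ$ takes all the
  voters between two consecutive points of $P$. Geometric progressions are a
  familiar source of worst cases on a line, and we claim only this use of them.
  Section~\ref{sec:advantage} can be read on its own.

\item \textbf{The instances $F(\ell)$ (Section~\ref{sec:F}).}
  Theorem~4 of~\cite{maharaj} also records that
  $\Gamma_{\ell,\ell}(F(\ell))=2\ell$ for $2\le\ell\le6$. This is no longer
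  needed for $k^\ast$, but to cover the whole statement we prove it by hand,
  for every $\ell\ge2$.

\item \textbf{One responding facility (Section~\ref{sec:ell1}).}
  We reprove the $O(n\log n)$ bound for $\ell=1$ and positive real
  weights~\cite[Theorem~2]{maharaj}. The gain here is more modest, as the
  greedy placement is unchanged. Its analysis now rests on the single lemma of
  Section~\ref{sec:structure}, and a weighted median replaces the linear-time
  selection in $X+Y$ of Frederickson and Johnson~\cite{fj}.
\end{enumerate}

We number the voters $v_1\le\dots\le v_n$. For $P=\{p_1<\dots<p_k\}$ we put
$p_0:=-\infty$ and $p_{k+1}:=+\infty$, and call the $k+1$ open intervals
$(p_j,p_{j+1})$ the \emph{gaps} of $P$. A voter on a point of $P$ is never
taken, and a voter $v$ in the gap $(a,b)$ has $\dist(v,P)=\min\{v-a,\,b-v\}$.
Enlarging a set cannot increase the distance to it, so extra facilities never
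harm their owner.

\section{What One Responding Facility Takes}
\label{sec:structure}

Sections~\ref{sec:ell1} and~\ref{sec:F} use the following known
fact~\cite{sw,bbd,maharaj}.

\begin{lemma}[Half a gap]
\label{lem:half}
Let $x\le y$ be voters. A point that takes $x$ and $y$ takes all voters between
them. Such a point exists iff some gap $(a,b)$ satisfies $a<x$, $y<b$ and
$2(y-x)<b-a$.
\end{lemma}

\begin{proof}
For $v$ in a gap $(a,b)$, the inequalities $|v-q|<v-a$ and $|v-q|<b-v$ together
say that $a<q<b$ and $2v-b<q<2v-a$. Hence $q$ takes $x$ and $y$ iff they lie in
a common gap $(a,b)$ and
\[
  \max\{a,\,2y-b\}\;<\;q\;<\;\min\{b,\,2x-a\},
\]
and then $q$ also takes the voters between them. Given $a<x\le y<b$, this range
for $q$ is non-empty iff $2y-b<2x-a$. \qed
\end{proof}

\section{Computing $\Gamma_{k,1}$ in $O(n\log n)$ Time}
\label{sec:ell1}

In this section only, $\ell=1$ and the players count weight: the voters
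$v_1<\dots<v_n$ have positive real weights, and $w(S)$ is the total weight of
$S$. Arithmetic operations and comparisons on reals have unit cost. For
$t\ge0$, call $P$ \emph{$t$-safe} if no point takes weight more than $t$, and
call $t$ \emph{feasible} if some $k$-point set is $t$-safe. Then
$\Gamma_{k,1}(V)=w(V)-\tau$, where $\tau$ is the least feasible value. We test
feasibility with the greedy placement of~\cite{sw,lt}, taking the formula that
Maharaj~\cite{maharaj} derives for one greedy step as our definition.

Fix $t\ge0$, and let $y_i$ be the first voter with $w(V\cap[v_i,y_i])>t$. It
exists for an initial range of indices $1\le i\le m$, possibly empty. For
$a\in[-\infty,+\infty]$ put
\[
  f_i(a):=\max\{y_i,\ a+2(y_i-v_i)\},\qquad
  N(a):=\min\{f_i(a):\ i\le m,\ v_i>a\},
\]
where $\min\emptyset=+\infty$. Let $g_0:=-\infty$ and $g_{j+1}:=N(g_j)$. Since
$f_i\ge v_i$, each finite term of this sequence reaches or passes a new voter.
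So the sequence consists of $g_0$, finite terms $g_1<\dots<g_r$ with
$0\le r\le m$, and then $+\infty$.

\begin{lemma}[Greedy test]
\label{lem:greedy}
The value $t$ is feasible iff $r\le k$, and then every $k$-point set containing
$g_1,\dots,g_r$ is $t$-safe. The points $g_1,\dots,g_r$ can be found in $O(n)$
time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:half}, a point takes weight more than $t$ iff it takes $v_i$
and $y_i$ for some $i\le m$, and this can be done in the gap $(a,b)$ iff
$v_i>a$ and $b>f_i(a)$. So $P$ is $t$-safe iff $b\le N(a)$ for each of its gaps
$(a,b)$. The map $N$ is non-decreasing, because increasing $a$ removes terms
from the minimum and decreases none.

If $P$ is $t$-safe and $|P|=k$, induction gives
$p_{j+1}\le N(p_j)\le N(g_j)=g_{j+1}$. Thus $g_{k+1}=+\infty$, that is,
$r\le k$. Conversely, if $P$ contains $g_1,\dots,g_r$, then each gap $(a,b)$
lies in some $(g_j,g_{j+1})$, and $b\le N(g_j)\le N(a)$.

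The $y_i$ are non-decreasing, so one pass with two pointers finds them all. Now
start from $r:=0$ and do the following for $i=1,\dots,m$:
\begin{quote}
if $v_i>g_r$, set $r:=r+1$ and open a new point $g_r:=+\infty$;\\
in either case set $g_r:=\min\{g_r,\ f_i(g_{r-1})\}$.
\end{quote}
After step $i$ we have $g_r\ge v_i$, so each new point is opened at the first
voter to the right of its predecessor. Once $v_i>g_r$, all terms
$f_{i'}\ge v_{i'}$ with $i'\ge i$ exceed $g_r$ and cannot lower it. Hence every
point ends with the value $N(g_{r-1})$. The last one is at least $v_m$, so its
successor is $+\infty$. \qed
\end{proof}

To choose the values to be tested we use the pruning rule of Johnson and
Mizoguchi~\cite{jm}. It needs one textbook routine, the \emph{weighted
median}~\cite[Problem~9-2]{clrs}: in a list of reals with positive weights, one
can find in worst-case linear time a member $t$ such that the members $\le t$
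and the members $\ge t$ each carry at least half of the total weight.

\begin{theorem}[{Maharaj~\cite[Theorem~2]{maharaj}}]
\label{thm:ell1}
Given $n$ voters on a line with positive real weights and any $k\ge1$, one can
find $\Gamma_{k,1}(V)$ and an optimal set $P$ with $O(\log n)$ linear-time
feasibility tests, in $O(n\log n)$ time in all.
\end{theorem}

\begin{proof}
Assume $k<n$, since otherwise $\PP$ occupies every voter. Sort the voters and
let $\Omega_j:=w(\{v_1,\dots,v_j\})$. A point takes a run of consecutive voters,
so $\tau$ is among the entries $\Omega_j-\Omega_i$, $0\le i\le j\le n$. These
form $n+1$ increasing rows, one for each $i$. In each row we keep a range of
\emph{live} entries, stored by its endpoints; initially it is the whole row.

In each round, weight the median of every non-empty range by the length of that
range, and test the weighted median $t$ of these medians. If $t$ is feasible,
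discard every median $\ge t$ together with the larger entries of its row.
Otherwise discard every median $\le t$ together with the smaller entries of its
row. A round costs $O(n)$ time and discards at least a quarter of the live
entries, so none is left after $O(\log n)$ rounds. An entry equal to $\tau$ can
be discarded only in a round with $t=\tau$. Hence $\tau$ is the least feasible
value tested, and Lemma~\ref{lem:greedy} supplies an optimal $P$. \qed
\end{proof}

\section{The Facility Advantage}
\label{sec:advantage}

From now on $V$ is again a multiset of unit-weight voters. This section uses
only the definitions of Section~\ref{sec:intro}.

\subsection{The upper bound}

Player $\PP$ uses the usual $\varepsilon$-net for intervals, as
in~\cite[Lemma~8]{maharaj}; the use of $\varepsilon$-nets in this game goes
back to~\cite{bcms}.

\begin{lemma}[Quantiles]
\label{lem:upper}
On any multiset of $n$ voters, $\PP$ can place $k$ points so that any $\ell$
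points take at most $\ell n/(k+1)$ voters.
\end{lemma}

\begin{proof}
Let $s:=\lfloor n/(k+1)\rfloor$ and occupy every $v_i$ whose index is a
multiple of $s+1$. This needs at most $k$ points, as $(k+1)(s+1)>n$, and leaves
at most $s$ voters in each gap. A point $q$ takes voters only from a gap that
contains it, because a point of $P$ lying weakly between $q$ and $v$ is at
least as close to $v$ as $q$ is. So $\ell$ points take at most $\ell s$
voters. \qed
\end{proof}

\subsection{A matching lower bound}

Let $D_n:=\{2,4,8,\dots,2^n\}$, with one voter at each point.

\begin{lemma}[Doubling]
\label{lem:lower}
Let $\ell\le k+1$. Against any set $P$ of $k$ points, $\QQ$ can take at least
$\ell(n-k)/(k+1)$ voters of $D_n$ with $\ell$ points.
\end{lemma}

\begin{proof}
Call a voter $v$ \emph{exposed} if $[v,2v)$ contains no point of $P$. These $n$
intervals are disjoint, so at least $n-k$ voters are exposed, and each of them
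lies in a gap.

Let $q$ be the leftmost exposed voter of a gap $(a,b)$. Every exposed voter $v$
of this gap has $b\ge2v$, so
\[
  0\le v-q<v-a \qquad\text{and}\qquad v-q<v\le b-v .
\]
Thus one facility at $q$ takes all exposed voters of the gap. Player $\QQ$ does
this in the $\ell$ gaps with the most exposed voters. As there are $k+1$ gaps,
these hold at least the fraction $\ell/(k+1)$ of the exposed voters. \qed
\end{proof}

\begin{theorem}
\label{thm:main}
On a line, $k^\ast(\ell)=2\ell-1$ for every $\ell\ge1$.
\end{theorem}

\begin{proof}
With $k=2\ell-1$, Lemma~\ref{lem:upper} holds $\QQ$ to $n/2$ voters. This gives
the upper bound and settles $\ell=1$. For $\ell\ge2$ let $k=2\ell-2$ and
$n>2\ell k$. By Lemma~\ref{lem:lower}, $\QQ$ takes at least
\[
  \frac{\ell(n-k)}{2\ell-1}\;=\;\frac n2+\frac{n-2\ell k}{2(2\ell-1)}\;>\;\frac n2
\]
voters of $D_n$. So $\PP$ loses on $D_n$ with $2\ell-2$ facilities, and hence
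with fewer. \qed
\end{proof}

In particular $k^\ast(\ell)\ge\ell+1$ for all $\ell\ge2$, and the inequality is
strict for $\ell\ge3$, which refutes~\cite[Conjecture~1]{maharaj}. See
Table~\ref{tab:advantage}.

\begin{table}[t]
\centering
\caption{Earlier bounds on $k^\ast(\ell)$ and its exact value.}
\label{tab:advantage}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{lcccccc}
\toprule
$\ell$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$\\
\midrule
Maharaj~\cite{maharaj} & $1$ & $3$ & $4$--$5$ & $5$--$7$ & $6$--$9$ & $7$--$11$\\
Theorem~\ref{thm:main} & $1$ & $3$ & $5$ & $7$ & $9$ & $11$\\
\bottomrule
\end{tabular}
\end{table}

\section{Verification of $F(\ell)$ by Hand}
\label{sec:F}

For $\ell\ge2$, the instance $F(\ell)$ of~\cite{maharaj} has its voters on the
\emph{sites} $0,1,\dots,2\ell+1$. The sites $1$, $2$ and $4$ hold one voter
each. The other $2\ell-1$ sites are \emph{double} and hold two each, so
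$n=4\ell+1$.

\begin{proposition}
\label{prop:F}
$\Gamma_{\ell,\ell}(F(\ell))=2\ell$ for every $\ell\ge2$.
\end{proposition}

\begin{proof}
Player $\PP$ keeps $2\ell$ voters by occupying $\ell$ double sites. We show that
$\QQ$ takes at least $2\ell+1$ voters against any $P$ with $|P|=\ell$. Call a
site \emph{free} if it is not in $P$. At least $\ell+2$ sites are free, and a
facility on a free site takes its voters.

\emph{Case 1: at least $\ell$ double sites are free.} One of the $\ell+1$
disjoint intervals $[2i-\frac12,2i+\frac32)$, $0\le i\le\ell$, misses $P$. The
gap containing it is open, hence longer than $2$, so by Lemma~\ref{lem:half}
one facility takes both $2i$ and $2i+1$. This pair holds three or four voters.
If it holds three, $\QQ$ also occupies $\ell-1$ other free double sites. If it
holds four, $\QQ$ also occupies $\ell-2$ other free double sites and one further
free site. Either way $\QQ$ takes at least $2\ell+1$ voters with $\ell$
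facilities.

\emph{Case 2: fewer than $\ell$ double sites are free.} Then $P$ consists of
$\ell$ double sites. The $\ell+2$ free sites hold $2\ell+1$ voters, and $\QQ$
takes them all, as follows. If $0\notin P$, a facility at $2$ takes the sites
$0,1,2$, and the other $\ell-1$ free sites get one facility each. If $0\in P$,
consider the $\ell$ pairs $\{3,4\}$ and $\{2i,2i+1\}$, $2\le i\le\ell$. They
overlap only in the free site $4$ and contain only $\ell-1$ points of $P$, so
one pair is entirely free. So is the pair $\{1,2\}$. Since
$P\subset\mathbb{Z}$, facilities at the midpoints of these two pairs take all
four sites, and the other $\ell-2$ free sites get one facility each. \qed
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} do not depend on the winning
threshold being one half. Letting $n\to\infty$, they show that for
$\ell\le k+1$ the infimum of $\Gamma_{k,\ell}(V)/|V|$ over non-empty multisets
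$V\subset\mathbb{R}$ is exactly $1-\ell/(k+1)$.

From the behaviour of equally spaced voters it is inferred in~\cite{maharaj}
that extremal instances need multiplicities. The sets $D_n$ show that uneven
spacing is enough. They lie outside the searches that supported the conjecture,
which used at most ten consecutive integer positions.

Two questions are left open here. (1) The ratio between the largest and the
smallest distance in $D_n$ is exponential in $n$. How small can this ratio be,
in terms of $\ell$, for a set of distinct voters on which $2\ell-2$ facilities
lose? (2) The question of~\cite{maharaj} whether the greedy test extends to
$\ell=2$ is not addressed by our arguments.

\paragraph{Use of AI tools.} This note was written by an AI assistant (Claude,
Anthropic). None of its proofs relies on a computation.

\end{document}
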